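# Critical Exponents of Kalman Filtering with a Random Measurement Equation: Jordan Blocks, Observability and Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability boundary of a Kalman filter with a random measurement equation is known for general linear systems. We ask how large the expected error covariance is on this boundary and next to it. We assume that the state matrix has no eigenvalue on the unit circle, that the noise covariances are positive definite, and that the measurement process is finite-valued, cyclostationary and satisfies a two-sided mixing bound. We show that the error grows like $T^{\nu+o(1)}$ on the boundary, and that its asymptotic value is $\delta^{-\nu+o(1)}$ when the state matrix is scaled by $e^{-\delta}$, with an explicit integer $\nu$. This holds for diagonalizable matrices whose eigenvalues are algebraic or have phases outside a null set. It also holds for any Jordan structure if eigenvalues of equal modulus differ only by roots of unity. Some arithmetic hypothesis is necessary. For an expanding planar rotation with i.i.d. losses, we compute the upper exponent for every irrational angle and find that it takes every value in $[2,\infty]$.

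## 1 Introduction

When measurements travel over an unreliable network, the error covariance of the Kalman filter is random, and its expectation may be unbounded. Sinopoli et al. [2] showed that for i.i.d. packet losses a critical loss probability separates the bounded and unbounded regimes. Much of the later work has aimed at locating this boundary.

For the Gilbert–Elliott channel, conditions were obtained in [3], for second order systems in [4], and for non-degenerate systems in [5]. The last paper also finds the power law governing the tail of the error covariance. Park and Sahai [6] found the critical probability of an arbitrary system under i.i.d. losses. Rohr, Marelli and Fu [7] treated diagonalizable systems over finite state Markov channels.

Marelli, Sui, Rohr and Fu [1] allow an arbitrary state matrix and a random, cyclostationary measurement equation. They split the system into finite multiplicative order (FMO) blocks, and attach to block $k$ a modulus $|\alpha_k|$ and a rate $\Phi_k$. The filter is stable if $\max_k|\alpha_k|^2\Phi_k<1$ and unstable if this maximum exceeds one. They call the case of equality a trivial gap.

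Several features of a system leave no trace in these thresholds. Distinct FMO blocks do not interact, and all irrational rotation angles are equivalent. For a non-degenerate system, a packet containing the whole state does not improve the threshold. It is natural to ask whether such features affect the *size* of the error in the gap and near it. For a scalar system the error grows linearly on the boundary and has a simple pole there. We know of no general result on the growth rate or on the order of the pole. Neither follows from a threshold or a tail exponent, since both depend on the subexponential factors which those analyses discard.

Under the standing assumptions of Section 3, we obtain the following answers.

**Structure.** Under an arithmetic condition and a regularity condition, the exponent is the largest value of $\max\{\iota,2J-1\}$ over certain critical subspaces (Theorem 7). Here $J$ is a Jordan block size, and $\iota$ is the number of freely timed measurements needed to observe the subspace. Through $\iota$, distinct FMO blocks do interact.

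**Arithmetic.** For a planar rotation with i.i.d. losses, we determine exactly which irrational angles give a double pole, and compute the upper exponent for all of them (Theorem 9).

**Limits.** The regularity condition restricts subspaces that combine Jordan blocks with several FMO blocks. Without it we only obtain bounds, and we show that the formula can fail (Proposition 11).

Zeros of linear recurrences were already used in [1]. We need to control small values as well as zeros, and use the theorems of Evertse [8] and Schmidt [9] for this. We also borrow the maximum volume choice of a basis, as in barycentric spanners [10], and the idea of counting configurations through small defining sets [11].

Sections 2 and 3 give the background and the problem. Section 4 states the results, Section 5 discusses their assumptions, and Section 6 computes the exponent in two applications. The main proofs are in Sections 7 and 8, and Section 9 concludes.

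## 2 Preliminaries

**Notation 1.** The letters $K$ and $c$ denote large and small positive constants, which may change from line to line. They may depend on the system, but not on $T$, $\delta$ or the realized measurement sequence. We write $a\asymp b$ if $cb\le a\le Kb$. Intervals of times are sets of integers, and $\langle x\rangle$ is the distance from $x$ to $\mathbb Z$.

We repeatedly use the following fact. If $X\ge0$ and $b_{L+1}\ge e^cb_L>0$, then
$$\mathbb EX\ge c\sum_Lb_L\,\mathbb P(X\ge b_L).\tag{1}$$

**Definition 2.** A subgroup of the unit circle with generators $g_1,\dots,g_d$ is *tame* if the following holds for all $m\in\mathbb N$, $\eta>0$ and $L\ge L_0(m,\eta)$. Every non-zero sum of at most $m$ terms $b\,g_1^{k_1}\cdots g_d^{k_d}$, with integers $|b|\le L^m$ and $|k_i|\le L$, has modulus at least $e^{-\eta L}$.

Rewriting one set of generators in terms of another changes $L$ by a constant factor. Hence tameness does not depend on the generators, and it passes to subgroups.

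## 3 Problem formulation

For small $\delta\ge0$, let $A_\delta=e^{-\delta}A\in\mathbb C^{n\times n}$ and consider
$$x_{t+1}=A_\delta x_t+w_t,\qquad y_t=C_tx_t+v_t .$$
The process $(C_t,R_t)$, $t\in\mathbb Z$, takes finitely many values and is known to the filter. Given this process, $x_0$, $w_t$ and $v_t$ are independent centered Gaussian vectors with covariances $P_0\ge0$, $Q>0$ and $R_t>0$. A lost packet is modeled by $C_t=0$.

Let $P_T$ be the error covariance of the Kalman estimate of $x_T$ from $y_0,\dots,y_{T-1}$. We keep $P_0$ fixed and study
$$G_T(\delta)=\|\mathbb EP_T\|\asymp\mathbb E\|P_T\|,\qquad G(\delta)=\limsup_{T\to\infty}G_T(\delta).$$

**Assumption 3.** The law of $(C_t)$ is invariant under a time shift by some $\tau\in\mathbb N$. There is $\zeta<\infty$ such that
$$\zeta^{-1}\mathbb P(E)\mathbb P(F)\le\mathbb P(E\cap F)\le\zeta\,\mathbb P(E)\mathbb P(F)$$
for every $t$, every event $E$ determined by $(C_s)_{s<t}$, and every event $F$ determined by $(C_s)_{s\ge t}$.

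Two eigenvalues of $A$ belong to the same FMO block if one is the other times a root of unity. Let $V_k$ be the sum of the generalized eigenspaces of block $k$, and $|\alpha_k|$ its modulus. As in [1], let
$$\Phi_k=\max_{0\le t<\tau}\limsup_{T\to\infty}\mathbb P\big(\exists\,v\in V_k\setminus\{0\}:\ C_{t+s}A^sv=0,\ 0\le s<T\big)^{1/T}.$$

**Assumption 4.** The matrix $A$ has no eigenvalue on the unit circle, and $\max_k|\alpha_k|^2\Phi_k=1$.

Thus $\delta=0$ lies in the gap left by [1], and $\delta>0$ is a stability margin. We put $H=\min\{T,1/\delta\}$ and seek the size of $G_T(\delta)$ as $H\to\infty$.

## 4 Main results

The exponent is expressed through periodic patterns of measurements which hide part of the state.

**Notation 5.** For each eigenvalue modulus $r>1$, let $V^{(r)}$ be the sum of the corresponding generalized eigenspaces. Let $V=\bigoplus_rV^{(r)}$.

Let $N$ be a common multiple of $\tau$ and of the number of roots of unity in the group generated by the unstable eigenvalues. Let $\mathbb G$ be the group generated by the numbers $(\lambda/\lambda')^N$, for eigenvalues with $|\lambda|=|\lambda'|>1$. It is torsion-free.

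A *letter* of *phase* $j$ is a pair $a=(j,C)$ with $0\le j<N$ and $\mathbb P(C_j=C)>0$. Put $a_t=(t\bmod N,C_t)$. A *pattern* $\sigma$ is a set of letters. Define
$$Z_a=\{v\in V:CA^tv=0\text{ for all }t\in j+N\mathbb Z\},\qquad Z_\sigma=V\cap\bigcap_{a\in\sigma}Z_a,$$
$$\phi(\sigma)=\lim_{T\to\infty}\mathbb P(a_t\in\sigma,\ 0\le t<T)^{1/T}.$$
The spaces $Z_a$ and $Z_\sigma$ are $A^N$-invariant, so they split along the FMO blocks.

**Definition 6.** A pair $(\sigma,r)$ is *critical* if $r^2\phi(\sigma)=1$ and $W=Z_\sigma\cap V^{(r)}\ne\{0\}$. It has two indices.

1. $J$ is the size of the largest Jordan block of $A^N|_W$.
2. $\iota$ is the least $m$ with the following property. For any letters $(j_i,C^i)\notin\sigma$, $i=1,\dots,m$, with repetitions allowed, there are times $t_i\in j_i+N\mathbb Z$ such that the maps $C^iA^{t_i}$ have no common non-zero null vector in $W$.

The pair is *regular* if $J=1$, or $\iota=1$, or $W$ lies in a single FMO block.

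Section 7.1 shows that $\phi$ is well defined, that critical pairs exist, and that $\iota\le\dim W$.

**Theorem 7.** *Let Assumptions 3 and 4 hold and let $\mathbb G$ be tame. If every critical pair is regular, then*
$$G_T(\delta)=H^{\nu+o(1)}\quad\text{as }H\to\infty,\qquad \nu=\max_{(\sigma,r)\text{ critical}}\max\{\iota,\,2J-1\}.\tag{2}$$
*In particular, $G_T(0)=T^{\nu+o(1)}$ and $G(\delta)=\delta^{-\nu+o(1)}$. Without regularity, and with maxima again over critical pairs,*
$$cH^{\max(2J-1)}\le G_T(\delta)\le H^{\max(\iota+2J-2)+o(1)}.$$

**Remark 8.** Regularity is automatic if $A$ is diagonalizable. If distinct unstable FMO blocks have distinct moduli, then regularity is automatic and $\mathbb G=\{1\}$ is tame. This covers any Jordan structure with real spectrum.

Our second result assumes no tameness. Let $\theta$ be irrational, let $l_t\in\{0,1\}$ be i.i.d. with $\mathbb P(l_t=0)=p\in(0,1)$, and take
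$$A=p^{-1/2}\operatorname{diag}(1,\omega),\qquad\omega=e^{2\pi i\theta},\qquad C_t=l_t\,[\,1\ \ 1\,].\tag{3}$$
Up to a change of basis and a scalar of modulus one, this is an expanding rotation by $\pi\theta$ with one coordinate measured. It has $\iota=2$ and $J=1$.

**Theorem 9.** *For the system (3), let $\beta(q)=q^{-1}\log(1/\langle q\theta\rangle)$. As $\delta\downarrow0$:*

*(a) $G(\delta)\ge c\delta^{-2}$, and $G(\delta)\asymp\delta^{-2}$ if and only if $\sup_q\beta(q)<\infty$.*

*(b)* $\displaystyle\ \limsup_{\delta\downarrow0}\frac{\log G(\delta)}{\log(1/\delta)}=2+2\limsup_{q\to\infty}\frac{\beta(q)}{\log q}.$

If the continued fraction denominators of $\theta$ satisfy $\log q_{k+1}/(q_k\log q_k)\to b$, the right-hand side in (b) is $2+2b$. So every value in $[2,\infty]$ occurs, although all these systems have the same threshold. The condition $\sup\beta=\infty$ is Cremer's condition from the linearization problem for holomorphic maps [12].

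## 5 About the assumptions

Assumption 3 is a two-sided analogue of the mixing assumption of [1]. It holds if $C_t=h_t(\varrho_t)$, where $h_t$ is periodic in $t$ and $\varrho_t$ is a stationary, finite-valued, finite-order Markov process with positive transition probabilities. Indeed, the past affects only boundedly many factors in the conditional probability of a future word. This covers time-based and i.i.d. schedules over i.i.d. or Gilbert–Elliott channels.

The next two propositions are proved in the appendix.

**Proposition 10.** *The group generated by $g_j=e^{2\pi i\theta_j}$, $j=1,\dots,d$, is tame if all $g_j$ are algebraic. It is also tame for Lebesgue almost every $(\theta_1,\dots,\theta_d)$.*

Since tameness passes to subgroups, the second statement also applies to the conjugate pairs of a real matrix. Theorem 9 shows that tameness cannot simply be dropped from (2). The same is true of regularity.

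**Proposition 11.** *With $p,\omega,l_t$ as in (3), let*
$$A=p^{-1/2}\operatorname{diag}(B,\omega B),\qquad B=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C_t=l_t\,[\,1\ \ 0\ \ 1\ \ 0\,].$$
*Then $\max\{\iota,2J-1\}=4$. If $\mu>2$ and $\langle q\theta\rangle\le q^{1-\mu}$ for infinitely many $q$, then $G_T(0)\ge cT^{5-2/\mu}$ for infinitely many $T$. For some such $\theta$, the group $\mathbb G$ is tame.*

## 6 Computing $\nu$

### 6.1 One sensor with packet loss

**Corollary 12.** *Let $C_t=l_tC$, with $l_t$ as in (3) and $(A,C)$ detectable. Suppose that $A$ has spectral radius $p^{-1/2}$ and no eigenvalue on the unit circle. Suppose also that its unstable FMO blocks are one-dimensional and that $\mathbb G$ is tame. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of largest modulus, with eigenvectors $u_1,\dots,u_m$.*

*(a) If $C$ has one row, then $\nu=m$.*

*(b) If $\lambda_2/\lambda_1,\dots,\lambda_m/\lambda_1$ are multiplicatively independent, then*
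$$\nu=\max_{\emptyset\ne S\subseteq\{1,\dots,m\}}\left\lceil\frac{|S|}{\operatorname{rank}\{Cu_i:i\in S\}}\right\rceil .$$

The proof is in the appendix. In case (b), a generic sensor with $k$ outputs gives $\nu=\lceil m/k\rceil$. Longer packets therefore leave the threshold unchanged but lower the order of the pole.

### 6.2 Time-based schedule

The example in [1] has a Jordan block of size two with eigenvalue $\alpha_1$, and a scalar block $0<\alpha_2<\alpha_1$. Two sensors transmit in turn, and each sees one block. Take i.i.d. losses with probability $p$, and let $\alpha_2\ne1$.

The boundary is $\alpha_1^4p=1$. With $N=2$, the only critical pattern consists of all letters except an arrival from the first sensor. It has $\iota=1$ and $J=2$, so $G_T(0)=T^{3+o(1)}$.

## 7 Proof of Theorem 7

Section 7.1 collects three tools, and Section 7.2 proves the lower bounds. Section 7.3 bounds the error by a sum over small sets of measurements, estimates each term, and counts the significant ones.

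Choose $\kappa>0$ so that the numbers $0$ and $\log r$ are at mutual distance at least $3\kappa$. After rescaling a Jordan basis, we may assume that the $V^{(r)}$ are coordinate subspaces and that, for $0\le\delta\le\delta_0$,
$$e^{-\kappa}r\|u\|\le\|A_\delta u\|\le e^{\kappa}r\|u\|,\qquad u\in V^{(r)}.\tag{4}$$
We also have
$$\big\|A_\delta^s|_{V^{(r)}}\big\|\le K(1+|s|)^n(e^{-\delta}r)^s,\qquad s\in\mathbb Z.\tag{5}$$
A *trajectory* is a sequence $z_t=A_\delta^tv$, $t\in\mathbb Z$, with $v\in V$. Its component in $V^{(r)}$ is written $z_t^{(r)}$.

### 7.1 Preliminary results

**Lemma 13.** *For every non-zero trajectory and $1\le s\le T$,*
$$\|P_T\|\ge\frac{c\|z_T\|^2}{\|z_s\|^2+\sum_{t=s}^{T-1}\|C_tz_t\|^2}.\tag{6}$$
*Also $\|P_T\|\le K(1+X_T^2)$, where $X_T$ is the maximum of $\|z_T\|$ over trajectories with $\|z_0\|_\infty\le1$ and $\|C_tz_t\|_\infty\le1$ for $0\le t<T$.*

*Proof.* Write $x_T=Fu$, where $u$ collects the normalized initial state and process noises. The normalized measurements are $Du$ plus standard white noise, so $P_T=F(I+D^*D)^{-1}F^*$. Hence $\|P_T\|$ is the maximum of $\|\tilde x_T\|^2$ over deterministic paths
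$$\tilde x_0=P_0^{1/2}u_0,\qquad\tilde x_{t+1}=A_\delta\tilde x_t+Q^{1/2}u_{t+1}$$
with $\sum_t\|u_t\|^2+\sum_{t<T}\|R_t^{-1/2}C_t\tilde x_t\|^2\le1$.

Normalizing the path which is zero before time $s$ and equals $z_t$ from then on gives (6). Conversely, the stable component of any admissible path is bounded by $K$. Solving backwards, its unstable component stays within $K$ of the trajectory with the same final value. Dividing that trajectory by a constant gives the upper bound. ∎

**Lemma 14.** *Let Assumption 3 hold.*

*(a) If $E$ depends on finitely many $a_s$ with $s\ne t$, and $a$ has phase $t\bmod N$, then $\mathbb P(E,\,a_t=a)\ge c\,\mathbb P(E)$.*

*(b) The limit $\phi(\sigma)$ exists. If it is positive, then $\mathbb P(a_t\in\sigma,\ t\in I)\asymp\phi(\sigma)^{|I|}$ for all intervals $I$. Otherwise this probability vanishes for $|I|\ge N$.*

*(c) If $\sigma\subsetneq\sigma'$ and $\phi(\sigma)>0$, then $\phi(\sigma)<\phi(\sigma')$.*

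*(d) For each unstable block, $\Phi_k=\max\{\phi(\sigma):Z_\sigma\cap V_k\ne\{0\}\}$.*

*Proof.* (a) By additivity, we may take $E=E_-\cap E_+$, where $E_-$ and $E_+$ depend on times before and after $t$. Then
$$\mathbb P(E,a_t=a)\ge\zeta^{-2}\mathbb P(E_-)\mathbb P(a_t=a)\mathbb P(E_+)\ge\zeta^{-3}\mathbb P(a_t=a)\mathbb P(E).$$

(b) The claim is clear if $\sigma$ has no letter of some phase. Otherwise the probability $\pi_m$ for $I=[0,mN)$ is positive. The sequence $\zeta\pi_m$ is submultiplicative and $\pi_m/\zeta$ is supermultiplicative. Fekete's lemma gives $\phi>0$ with $\zeta^{-1}\le\pi_m\phi^{-mN}\le\zeta$. General intervals follow by periodicity and inclusion.

(c) Take $a\in\sigma'\setminus\sigma$. Starting from the event for $\sigma'$, forbid $a$ at the times of its phase, one at a time. By (a), each step multiplies the probability by at most $1-c$.

(d) The inequality $\ge$ is immediate. For the converse, the solution space of $C_sA^sv=0$, $t\le s<t+T$, in $V_k$ is cut out by at most $n$ of $O(T)$ possible rows. If it is non-zero, it therefore contains a vector from a deterministic list of $O(T^n)$ non-zero vectors.

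For such a $v$, let $\sigma=\{a:v\in Z_a\}$. If $(j,C)\notin\sigma$, then $CA^{j+Nm}v$ is an exponential in $m$ times a non-zero polynomial of degree less than $n$. So $v$ can be a solution only if $a_s\in\sigma$ outside a deterministic set of at most $K$ times. Cutting at these times and using Assumption 3 and (b) gives the claim. ∎

By (d) and Assumption 4, critical pairs exist, and
$$Z_\sigma\cap V^{(r)}\ne\{0\}\ \Longrightarrow\ \phi(\sigma)\le r^{-2}.\tag{7}$$
Applying (7) and (c) to $\sigma\cup\{a\}$ shows that, for a critical pair,
$$Z_a\cap W=\{0\}\quad\text{for all }a\notin\sigma.\tag{8}$$
So any letter outside $\sigma$, suitably timed, reduces the dimension of any non-zero subspace of $W$. Hence $\iota\le\dim W$.

For the next lemma, let $\mathcal F$ be spanned by the functions $s\mapsto s^ig^s$ on $\mathbb Z$, with $0\le i\le i_0$ and $g$ in a finite subset of $\mathbb G$. Let $\|f\|$ be the largest modulus of a coefficient of $f$.

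**Lemma 15.** *Let $\mathbb G$ be tame. The following hold uniformly over non-zero $f\in\mathcal F$.*

*(a) There is $M=M(\mathcal F)$ such that, for $\eta>0$ and $h\ge h_0(\eta)$, at most $M$ integers $|s|\le h$ satisfy $|f(s)|\le e^{-\eta h}\|f\|$.*

*(b) For fixed $c$ and $K$, only $o(\log L)$ integers $|s|\le L$ satisfy $|f(s)|\le Ke^{-c|s|}\|f\|$.*

*Proof.* (a) Evaluate the basis of $\mathcal F$ at any $\dim\mathcal F$ of these integers. The resulting determinant has modulus at most $h^Ke^{-\eta h}$. It is a sum of the kind in Definition 2, with $L=O(h)$, so it vanishes for large $h$. Thus some non-zero element of $\mathcal F$ vanishes at all these integers.

Schmidt's theorem [9] says that a non-zero complex linear recurrence, in which no ratio of distinct roots is a root of unity, has a number of zeros bounded in terms of its order alone. It applies because $\mathbb G$ is torsion-free.

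(b) Fix $\Lambda>1$. By (a) with $\eta=c/(2\Lambda)$, each range $\Lambda^{j-1}\le|s|\le\Lambda^j$ with large $j$ contains at most $M$ solutions. The total is at most $M\log L/\log\Lambda+O_\Lambda(1)$, and $\Lambda$ is arbitrary. ∎

### 7.2 Proof of the lower bounds

Fix a critical pair and $K\le L<T$. With probability at least $cr^{-2L}$, all letters in $[T-L,T)$ lie in $\sigma$. On this event, every trajectory with $z_0\in W$ has zero output on that interval. Choosing the fastest growing one in (6) gives
$$\|P_T\|\ge cL^{2J-2}(e^{-\delta}r)^{2L}.$$
By (1), $G_T(\delta)\ge c\sum_{K\le L<T}L^{2J-2}e^{-2\delta L}\ge cH^{2J-1}$.

Now let $J=1$. By minimality of $\iota$, some $\iota-1$ letters outside $\sigma$ have a common non-zero null vector in $W$ for every choice of times. There are at least $cL^{\iota-1}$ ways to place them in order in $[T-L,T)$. For each placement, require all other letters in this interval to lie in $\sigma$.

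These events are disjoint, and by Lemma 14(a,b) each has probability at least $cr^{-2L}$. On each of them, (6) gives $\|P_T\|\ge c(e^{-\delta}r)^{2L}$. By (1), $G_T(\delta)\ge cH^\iota$.

The remaining regular pairs have $\iota\le2J-1$. This is trivial if $\iota=1$, and is shown for a single block at the end of Section 7.3.3.

### 7.3 Proof of the upper bounds

#### 7.3.1 First step: a sum over bases

A *label* names a linear functional on trajectories. It is either a coordinate of $z_0\in V$, or a triple $(t,C,i)$ naming the $i$-th entry of $Cz_t$, where $0\le t<T$ and $(t\bmod N,C)$ is a letter. A *basis* is a set $B$ of $\dim V$ labels with independent functionals.

For each basis, fix a trajectory $z^B$ which maximizes $\|z_T\|$ subject to these functionals having modulus at most one. A convex function on a polydisc attains its maximum at an extreme point. We may therefore assume that they all have modulus exactly one at $z^B$.

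Given the measurement sequence, the *available* labels are the coordinates and the triples with $C=C_t$. Among them, select a basis $B$ whose determinant has largest modulus. By Cramer's rule, every available functional is a combination of those in $B$ with coefficients of modulus at most one. Hence
$$X_T\le\|z^B_T\|,\qquad\|z_0^B\|_\infty\le n,\qquad\|C_tz_t^B\|_\infty\le n\quad(0\le t<T).$$
From now on we only consider bases which are selected with positive probability. We obtain
$$\mathbb EX_T^2\le\sum_Bw(B),\qquad w(B)=\|z_T^B\|^2\,\mathbb P\big(\|C_tz_t^B\|_\infty\le n,\ 0\le t<T\big),$$
and
$$1\le\|Cz^B_t\|_\infty\le n\quad\text{for each }(t,C,i)\in B.\tag{9}$$

Fix $\epsilon\in(0,1]$ with $\epsilon\|C\|\le1$ for all measurement matrices. Let $t_0$ be the first integer with $\|z^B_{t_0}\|\ge\epsilon$, and call $L=T-t_0$ the *length* of $B$. By (4), $t_0\ge-K$. By (9), all times in $B$ lie in $[t_0,T)$. So there are at most $KL^n$ bases of length $L\ge1$, and the bases with $L$ below any fixed bound contribute $O(1)$.

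Put $\nu^+=2J-1$ for a critical pair with $W$ in a single FMO block, and $\nu^+=\iota+2J-2$ otherwise. Since $L\le T+K$, it suffices to prove that
$$\sum_{B\text{ of length }L}w(B)\le L^{\max\nu^+-1+o(1)}e^{-2\delta L}\tag{10}$$
as $L\to\infty$, uniformly in $T$ and $\delta$.

#### 7.3.2 Second step: the weight of a basis

Fix $B$ and write $z=z^B$. The argument has four parts.

1) *The letters which hide $z$.* Let
$$e_a(t)=\operatorname{dist}(z_t,A^tZ_a),\qquad e_{a,r}(t)=\operatorname{dist}(z^{(r)}_t,A^tZ_a),\qquad\sigma(t)=\{a:e_a(t)<\epsilon\}.$$
Then $e_a^2=\sum_re_{a,r}^2$, and the quotient norms $e_{a,r}$ inherit the growth bounds (4) and (5). In particular, $\sigma(t)$ decreases with $t$.

Only finitely many subspaces $A^tZ_a$ occur. Hence there is $K_1\ge1$ with
$$\operatorname{dist}(z_t,A^tZ_{\sigma(t)})\le K_1\quad\text{for all }t.\tag{11}$$
By (9) and the choice of $\epsilon$, the letter of a label of $B$ at time $t$ is not in $\sigma(t)$.

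2) *Exceptional times.* Call $t\in[t_0,T)$ *exceptional* if $t<0$, or if $\|Cz_t\|_\infty\le n$ for some letter $a=(t\bmod N,C)\notin\sigma(t)$. We claim that there are $o(\log L)$ such times.

Fix $a$. Split the times with $e_a(t)\ge\epsilon$ into at most $n$ intervals, according to the modulus $r$ which maximizes $e_{a,r}(t)$. On such an interval $[u,u']$, (4) shows that the constant $1$ and all other $e_{a,r'}(t)$ are at most $Ke^{-\kappa\min(t-u,u'-t)}e_{a,r}(t)$. So a time which is exceptional because of $a$ satisfies
$$\|Cz_t^{(r)}\|\le Ke^{-\kappa\min(t-u,u'-t)}e_{a,r}(t).\tag{12}$$

For each endpoint, fix a time within $N$ of it having the phase of $a$. Let $u_*$ be the one at the endpoint nearer to $t$. For an eigenvalue $\lambda$ of modulus $r$, put
$$f(s)=\lambda^{-Ns}CA^{Ns}z^{(r)}_{u_*}.$$
Its entries lie in a fixed space $\mathcal F$. The linear map $z^{(r)}_{u_*}\mapsto f$ has kernel $A^{u_*}Z_a\cap V^{(r)}$, so the largest norm of an entry of $f$ is comparable to $e_{a,r}(u_*)$. By (5) and (12), that entry satisfies the inequality of Lemma 15(b) at $s=(t-u_*)/N$. This proves the claim.

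On the event defining $w(B)$, we have $a_t\in\sigma(t)$ at all non-exceptional times. Cut $[t_0,T)$ at the exceptional times and at the changes of $\sigma(t)$. There are $o(\log L)$ cuts, so Assumption 3 and Lemma 14(b) give
$$w(B)\le L^{o(1)}\|z_T\|^2\prod_{t=t_0}^{T-1}\max\{\phi(\sigma(t)),\phi_0\},\tag{13}$$
where $\phi_0>0$ is a fixed number smaller than every $r^{-2}$.

3) *The critical interval.* Now let $r$ maximize $\|z_T^{(r)}\|$. Let $t_1$ be the first time with $\|z_t^{(r)}\|>2K_1$, or $T$ if that is earlier. By (11) and (7), $\phi(\sigma(t))\le r^{-2}$ on $[t_1,T)$. Similarly, $\phi(\sigma(t))\le e^{-c}$ for $t\ge t_0+K$, because then $\|z_t\|>K_1$.

Let $I$ be the set of $t\in[t_1,T)$ with $\phi(\sigma(t))=r^{-2}$. By Lemma 14(c), it is either empty or an interval $[t',t'']$ on which $\sigma(t)$ equals one pattern $\sigma$, with $(\sigma,r)$ critical. There are finitely many patterns, so the product in (13) is at most $Kr^{-2(T-t_1)}e^{-c(L-|I|)}$.

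Put
$$\gamma=(e^{-\delta}r)^{-2(t''-t')}\|z^{(r)}_{t''}\|^2/\|z^{(r)}_{t'}\|^2,$$
with $\gamma=1$ if $I$ is empty. Since $\|z^{(r)}_{t_1}\|\le K$, applying (5) outside $I$ gives
$$\|z_T\|^2\le K(1+L-|I|)^{4n}(e^{-\delta}r)^{2(T-t_1)}\gamma .$$
As $T-t_1\ge|I|$, after decreasing $\delta_0$ we conclude that
$$w(B)\le L^{o(1)}e^{-2\delta L}e^{-c(L-|I|)}\gamma.\tag{14}$$
Also $\gamma\le KL^{2n}$. So the bases with $L-|I|>\log^2L$ contribute at most $Ke^{-2\delta L}$ to (10). We discard them and fix the critical pair.

4) *Reduction to $W$.* Let $\bar z$ be the trajectory whose value at $t''$ is the orthogonal projection of $z^{(r)}_{t''}$ onto $A^{t''}W$. By (11) and (4), $\|z^{(r)}_t-\bar z_t\|\le K_1$ for $t\le t''$. Hence $\|\bar z_t\|\asymp\|z_t^{(r)}\|$ on $I$, and
$$\gamma\le KL^{2J-2}.\tag{15}$$

Let $d(t)=\min\{t-t_0,T-t\}$. Call $t$ a *bulk* time if $d(t)\ge\log^3L$. Bulk times belong to $I$. At such a time, (4) bounds the components of modulus larger than $r$ by $e^{-\kappa(T-t)}\|z_t^{(r)}\|$.

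Moreover, $\|z_{t'}\|\le e^{K\log^2L}$ and $\|z_{t'}^{(r)}\|\ge1$. So the constant $1$ and the components of smaller modulus are at most $e^{K\log^2L-\kappa(t-t')}\|z_t^{(r)}\|$. Together with (9), this shows that for large $L$ every bulk label $(t,C,i)\in B$ satisfies
$$(t\bmod N,C)\notin\sigma,\qquad\|C\bar z_t\|\le e^{-\kappa d(t)/2}\|\bar z_t\|.\tag{16}$$
The remaining labels of $B$ can be chosen in at most $(\log L)^K$ ways.

#### 7.3.3 Third step: counting bulk labels

Shift time by a multiple of $N$ so that $0\le t_0<N$. A bulk time is then $t=j+Ns$ with $0\le s\le L$. Choose an eigenvalue $\lambda^N$ of $A^N|_W$ and put $U=\lambda^{-N}A^N|_W$.

**Lemma 16.** *Fix $m\le n$ letters outside $\sigma$. At most $L^{\iota-1+o(1)}$ tuples of bulk times, with the phases of these letters, satisfy (16) for a common trajectory with $0\ne\bar z_0\in W$.*

*Proof.* The accuracy in (16) varies with $t$. We first work at a single accuracy and then combine the scales.

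1) For $a=(j,C)$, put $M_a(s)=CA^jU^s$. For each word $\mathbf a=(a^1,\dots,a^\iota)$ of letters outside $\sigma$, stack the matrices $M_{a^i}(s_i)$. By the definition of $\iota$, some minor $F_{\mathbf a}(s_1,\dots,s_\iota)$ of order $\dim W$ is not identically zero. Fix one. In each variable it belongs to a fixed space $\mathcal F$, and we again use the largest coefficient as a norm.

Let $\eta=\kappa/(4\iota+4)$ and $\frac12\log^3L\le h\le L$. Call a sequence $(a^1,s_1),\dots,(a^k,s_k)$ with $k\le\iota$ *$h$-free* if
$$\|F_{\mathbf a}(s_1,\dots,s_k,\cdot)\|\ge e^{-(k+1)\eta h}$$
for every word $\mathbf a$ beginning with these letters. For large $L$ the empty sequence is $h$-free, and two further facts hold.

*(i) Given an $h$-free sequence of length less than $\iota$, a letter $a\notin\sigma$ and an interval of length $h$, at most $K$ values $s\in[0,L]$ in that interval fail to give an $h$-free sequence when $(a,s)$ is appended.*

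Indeed, for each word, expand $F_{\mathbf a}(s_1,\dots,s_k,s,\cdot)$ in the variables after $s$. Some coefficient $f(s)$ has $\|f\|\ge e^{-(k+1)\eta h}$, and failure requires $|f(s)|<e^{-\eta h}\|f\|$. Translating the interval to the origin changes $\|f\|$ by a factor of at most $L^K\le e^{\eta h/2}$. So Lemma 15(a) applies.

*(ii) No $\iota$ members of one of our tuples, all with $d(t)\ge h$, form an $h$-free sequence.*

Indeed, by (16) the stacked matrix has a singular value at most $L^Ke^{-\kappa h/2}$, and its entries are at most $L^K$. So its maximal minors are smaller than $e^{-\kappa h/4}$.

2) Given a tuple, choose powers of two $h_i$ with $h_i\le d(t_i)<2h_i$. Order the indices so that $h_1\ge\dots\ge h_m$, and put $h_{m+1}=1$. Let $S_0=\emptyset$. For $k=1,\dots,m$, let $S_k$ be an $h_k$-free sequence of indices from $S_{k-1}\cup\{k\}$ to which no other index of this set can be appended. By (ii), $|S_k|\le\iota-1$.

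Fix the order, the numbers $h_i$, the sequences $S_k$ and the values $\lfloor s_i/h_i\rfloor$. Each of these last values has $O(1)$ possibilities, since $t_i$ is within $2h_i$ of an end of $[t_0,T]$. Altogether there are at most $K(\log L)^m$ choices.

3) For $k=1,\dots,m$ in turn, record $\lfloor s_i/h_{k+1}\rfloor$ for all $i\in S_k$. For such $i$, the value $\lfloor s_i/h_k\rfloor$ is already known, because $i=k$ or $i\in S_{k-1}$. The number of possible records is therefore at most
$$\prod_{k=1}^m(h_k/h_{k+1})^{\iota-1}\le L^{\iota-1}.$$

The record gives $s_i$ exactly for $i\in S_m$. Suppose that $s_i$ is known for $i\in S_k$. Every other index of $S_{k-1}\cup\{k\}$ has its value in a known interval of length $h_k$, and cannot be appended to $S_k$. By (i), it has at most $K$ possible values. Descending from $k=m$ to $k=1$, each record comes from $O(1)$ tuples. ∎

Lemma 16, (14) and (15) bound the contribution of the critical pair by $L^{\iota+2J-3+o(1)}e^{-2\delta L}$. This is the required estimate unless $W$ lies in a single FMO block.

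In that case $U=e^X$ with $X^J=0$. Put $y(s)=e^{sX}\bar z_0$. For real $s$, the function $\|y(s)\|^2$ is a positive polynomial, so
$$\|y(s)\|^2=b\prod_{i=1}^k|s-\xi_i|^2,\qquad k\le J-1,\quad\xi_i\in\mathbb C.$$
We need two properties of these roots.

First, *every bulk label has $s$ within $K$ of a root.* By (8), $CA^j$ is injective on $\ker X$. Hence $\|y\|\le K(\|CA^jy\|+\|Xy\|)$, and (16) gives $\|y'(s)\|\ge c\|y(s)\|$. In particular $k\ge1$. With $R=\min_i|s-\xi_i|$, we have $\|y\|\le2^k\|y(s)\|$ on $[s-R,s+R]$. Since $y$ has bounded degree, $\|y'(s)\|\le K\|y(s)\|/R$. Thus $R\le K$.

Second, *$|s-\xi_i|\ge c$ for all real $s$.* Choose $u\in[-1,1]$ so that $s+u$ is at distance at least $1/(2J)$ from every root. Then $|s+u-\xi_i|\ge c(1+|s-\xi_i|)$ for all $i$. Since $\|y(s+u)\|\le K\|y(s)\|$, we get $\prod_i(1+|s-\xi_i|^{-1})\le K$.

Let $\xi_1,\dots,\xi_l$ be the roots within $K$ of a bulk label, and let $u_i$ be an integer nearest to $\operatorname{Re}\xi_i$. With $s'=\lfloor t'/N\rfloor$ and $s''=\lfloor t''/N\rfloor$,
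$$\gamma\le K\prod_{i=1}^k\frac{|s''-\xi_i|^2}{|s'-\xi_i|^2}\le KL^{2J-2}\prod_{i=1}^l(1+|u_i-s'|)^{-2}.$$
There are $O(\log^2L)$ values of $s'$. Given $u_1,\dots,u_l$, there are at most $(\log L)^K$ bases. The last product is summable over $\mathbb Z^l$, so by (14) the contribution is at most $L^{2J-2+o(1)}e^{-2\delta L}$. This proves (10).

Finally, the proof of the first property applies to exact zeros of $CA^jy(s)$ as well. Since there are at most $J-1$ roots, any $J$ letters outside $\sigma$ at widely separated times have no common non-zero null vector in $W$. So $\iota\le J$ in the single block case. Hence $\nu^+=\max\{\iota,2J-1\}$ for every regular pair, and Theorem 7 is proved. ∎

## 8 Proof of Theorem 9

Put $\rho=e^{-\delta}p^{-1/2}$, so that $\rho^2p=e^{-2\delta}$. The proof is divided into five steps.

1) *Reduction.* Let $T-\ell$ be the last arrival time before $T$, possibly negative, and let $D=\{d\ge1:l_{T-\ell-d}=1\}$. These two objects are independent, their laws do not depend on $T$, and $\mathbb E\rho^{2\ell}\asymp1/\delta$. Define
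$$Y=\min_{d\in D}\frac{\rho^{2d}}{\langle d\theta\rangle^2},\qquad Y'=\Big(\sum_{d\in D}\rho^{-2d}\langle d\theta\rangle^2\Big)^{-1}.$$

A trajectory admissible for $X_T$ has $|C_tz_t|\le2$ for all $t<T$, including negative times. Writing $z_{T-\ell}=(u_1,u_2)$, we get $|u_1+u_2|\le2$ and $|u_1+\omega^{-d}u_2|\le2\rho^d$ for $d\in D$. Since $|1-\omega^d|\asymp\langle d\theta\rangle$, Lemma 13 gives $\|P_T\|\le K\rho^{2\ell}Y$.

Conversely, apply (6) with $z_{T-\ell}=(1,-1)$ and $s=1$, and let $T\to\infty$ using monotone convergence. We obtain
$$c\,\mathbb EY'\le\delta\,G(\delta)\le K\,\mathbb EY.\tag{17}$$

2) *Lower bounds.* If $D\cap[1,L]$ is empty, then $Y'\ge c\rho^{2L}$. By (1), $\mathbb EY'\ge c/\delta$, so $G(\delta)\ge c\delta^{-2}$.

Next let $\beta(q)\ge\log\rho$, and put $\Lambda=q\beta(q)/\log\rho$, so that $\langle q\theta\rangle=\rho^{-\Lambda}$. If $L\le\Lambda$ and $D\cap[1,L]\subset q\mathbb Z$, then
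$$1/Y'\le\sum_{j\ge1}\rho^{-2jq}j^2\langle q\theta\rangle^2+K\rho^{-2L}\le K\rho^{-2L}.$$
This event has probability $p^{L-\lfloor L/q\rfloor}$. Sum (1) over $\Lambda-q<L\le\Lambda$ and use $p^{-1}\ge\rho^2$ to get $\mathbb EY'\ge cq\,e^{2\beta(q)-2\delta\Lambda}$. At $\delta=\eta/q$ this becomes
$$\delta^2G(\delta)\ge c\eta\exp\big(2(1-K\eta)\beta(q)\big).$$
Taking $\eta$ small proves the necessity in (a). Letting $q\to\infty$ and then $\eta\to0$ proves the lower bound in (b).

3) *Near returns of the rotation.* Let
$$\mathcal S_L=\{0\le s<L:\langle(L-s)\theta\rangle<\rho^{-s}\}.$$
Then $Y>\rho^{2L}$ exactly when $L-d\in\mathcal S_L$ for all $d\in D\cap[1,L]$. Therefore
$$\mathbb EY\le K+K\sum_{L\ge1}e^{-2\delta L}p^{-|\mathcal S_L|}.\tag{18}$$
For $h\ge1$, put $h'=\log_\rho(4h)$ and $\beta^*(h)=\max_{q\le h}\beta(q)$. We claim that
$$|\mathcal S_L\cap[h',h]|\le K+\beta^*(h)/\log\rho.\tag{19}$$

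A positive difference $d$ of two elements of this set has $d\le h$ and $|d\theta-k|<1/(2h)$ for some integer $k$. For two such differences, $|k_1d_2-k_2d_1|<1$. So all the fractions $k/d$ coincide. If $q$ is their reduced denominator, then the elements are congruent modulo $q$, and $\langle q\theta\rangle\le\langle d\theta\rangle$ for every difference.

If $s$ is the second largest element, it follows that $\langle q\theta\rangle<2\rho^{-s}$. The set has at most $2+s/q$ elements, which gives (19). Applying (19) twice, and writing $h''=(h')'$, we get for large $h$
$$|\mathcal S_L\cap[0,h]|\le K+h''+\big(\beta^*(h)+\beta^*(h')\big)/\log\rho.\tag{20}$$

4) *Upper bound in (b).* Suppose that $b=\limsup\beta(q)/\log q$ is finite. By (20), $|\mathcal S_L|\le(b+o(1))\log L/\log\rho$. Since $\log(1/p)/\log\rho\to2$ as $\delta\downarrow0$, (18) gives $\mathbb EY\le\delta^{-1-2b+o(1)}$. Now use (17).

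5) *Sufficiency in (a).* Let $\beta$ be bounded, let $h$ be a large integer, and let $L\le h$. By (19), $\mathcal S_L$ has $O(1)$ elements above $h''=O(\log\log h)$. Let $s_L$ be its largest element not exceeding $h''$, which exists because $0\in\mathcal S_L$. Applying (20) at $s_L$ gives $p^{-|\mathcal S_L|}\le K(1+s_L)$.

By Dirichlet's theorem, there is a reduced fraction $k/q$ with $q\le h$ and $|q\theta-k|\le1/h$. Boundedness of $\beta$ forces $q\ge c\log h$. If $d\le h$ and $\langle d\theta\rangle<\rho^{-s}$, then $\langle dk/q\rangle<\rho^{-s}+1/q$. So a given $s$ belongs to $\mathcal S_L$ for at most $Kh(\rho^{-s}+1/q)$ values $L\le h$. Hence
$$\sum_{L\le h}p^{-|\mathcal S_L|}\le Kh\sum_{0\le s\le h''}(1+s)(\rho^{-s}+1/q)\le Kh.$$
Partial summation in (18) gives $\mathbb EY\le K/\delta$, and (17) completes the proof. ∎

## 9 Conclusion

We determined the growth exponent of the expected error covariance on the stability boundary, and the order of its blow-up near that boundary, for tame and regular systems satisfying Assumptions 3 and 4. The exponent reflects the Jordan structure, the number of dominant modes and the packet length, even when the threshold does not. For planar rotations we found the upper exponent at every irrational angle. The exact exponent of irregular critical pairs, and the effect of eigenvalues on the unit circle, remain open.

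## Appendix: Proofs of Propositions 10 and 11 and Corollary 12

*Proof of Proposition 10.* We use Theorem 2 of [8] with a single distinguished place. Let $S$ be a finite set of places of a number field which contains the infinite ones, and let $v_0\in S$ and $\varepsilon>0$. For algebraic integers $x_1,\dots,x_m$ of this field with no vanishing non-empty subsum, the theorem states that
$$\Big(\prod_{i}\prod_{v\in S}\|x_i\|_v\Big)\Big\|\sum_ix_i\Big\|_{v_0}\ge c_\varepsilon\max_i\|x_i\|_{v_0}\,\|x\|^{-\varepsilon}.$$
Here $\|\cdot\|_v$ are the normalized absolute values, $\|x\|$ is the largest modulus of a conjugate of an $x_i$, and $c_\varepsilon>0$ does not depend on the $x_i$.

Choose a positive integer $\Delta$ such that all $\Delta g_j^{\pm1}$ are integral. Let $S$ contain the places dividing $\Delta$, and let $v_0$ correspond to the given complex embedding. Take a non-zero sum from Definition 2, remove its vanishing subsums, and multiply it by $\Delta^{dL}$. Each term is then an algebraic integer equal to $b$ times an $S$-unit. So the double product is at most $L^K$, and $\|x\|\le e^{KL}$. The original sum has modulus at least $c'_\varepsilon L^{-K}e^{-K\varepsilon L}$, which proves tameness.

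For the second claim we use Nazarov's inequality [13]. A trigonometric polynomial $f$ with at most $m$ terms and coefficients $b_i$ satisfies
$$\sum_i|b_i|\le(K/|E|)^{m-1}\sup_E|f|$$
for every set $E\subset\mathbb R/\mathbb Z$ of positive measure.

After collecting terms, a sum in Definition 2 is either identically zero or a trigonometric polynomial $F(\theta)$ with non-zero integer coefficients. Apply the inequality to $s\mapsto F(\theta+su)$, where $u\in\mathbb Z^d$ separates the frequencies, and average over $\theta$. This shows that $\{|F|<e^{-\eta L}\}$ has measure at most $Ke^{-\eta L/m}$. For each $L$ there are polynomially many sums, so the Borel–Cantelli lemma applies. ∎

*Proof of Proposition 11.* The only critical pattern consists of the losses. It has $W=\mathbb C^4$ and $J=2$. Since the output is scalar, $\iota=4$.

For $v=(a,b,0,-1)$, the output at time $s$ is $p^{-s/2}(a+bs-s\omega^s)$. Take a large $q$ as in the statement and put $T=\lfloor q^{\mu/2}\rfloor$. Let $T/2\le L<T$, and let $0\le s_1<s_2<L$ be congruent modulo $q$. Then $\Delta=(\omega^{s_2}-\omega^{s_1})/(s_2-s_1)$ satisfies $|\Delta|\le2\pi/T^2$. The bounded values
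$$a=-s_1s_2\Delta,\qquad b=\omega^{s_2}+s_1\Delta$$
make the output vanish at $s_1$ and $s_2$.

If the only arrivals in $[T-L,T)$ are at $T-L+s_1$ and $T-L+s_2$, then (6) gives $\|P_T\|\ge cL^2p^{-L}$. There are at least $cL^2/q$ such disjoint events, each of probability at least $cp^L$. By (1), $G_T(0)\ge cT^5/q\ge cT^{5-2/\mu}$.

For $d=1$, each set $\{|F|<e^{-\eta L}\}$ in the preceding proof consists of $O(L)$ exponentially short intervals. So the non-tame angles have Hausdorff dimension zero. By Jarník's theorem [14], the angles in the statement have dimension $2/\mu>0$. Hence some of them are tame. ∎

*Proof of Corollary 12.* The eigenvalues of $A^N|_V$ are distinct, and $C$ annihilates none of the corresponding eigenvectors. So $Z_a=\{0\}$ for every arrival letter, and Lemma 14(d) gives $\Phi_k=p$ for every unstable block. The only critical pattern consists of the losses. It has $W=\operatorname{span}\{u_1,\dots,u_m\}$ and $J=1$, so $\nu=\iota$. With one row, $m\le\iota\le\dim W=m$, which proves (a).

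For (b), stack $k$ matrices $CA^{j_i+Ns_i}|_W$. If a maximal minor is non-zero, its Laplace expansion yields a partition of the vectors $Cu_l$ into $k$ independent sets, some possibly empty.

Conversely, given such a partition $(S_i)$, choose in block $i$ a set of $|S_i|$ rows on which the columns $S_i$ are independent. The resulting minor is a linear combination of the functions
$$\prod_i\prod_{l\in S_i'}\lambda_l^{Ns_i}$$
over partitions $(S_i')$ with $|S_i'|=|S_i|$. By multiplicative independence, these are distinct characters of $\mathbb Z^k$. The coefficient of $(S_i)$ is non-zero, so the minor does not vanish identically.

By the Rado–Horn theorem [15], such a partition exists if and only if $|S|\le k\operatorname{rank}\{Cu_l:l\in S\}$ for all $S$. This proves (b). ∎
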